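# Counterfactual Fairness with Partially Known Causal Graph under Selection Bias, Confounding and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is counterfactually fair if none of its features descends from a sensitive attribute. Zuo et al. characterized the features that are descendants in every causal graph compatible with the data and with known direct causes. They assumed no selection bias, no latent confounders and no feedback. This paper removes all three assumptions and admits more kinds of background knowledge. We give a necessary and sufficient criterion on the *partial ancestral graph (PAG)* that can be checked in polynomial time. Selection bias changes the answer in two ways. A feature can be a definite descendant of a set of sensitive attributes without being one of any single attribute. Moreover, recognizing definite *non*-descendants becomes coNP-hard, even when the sensitive attribute is a root node.

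## 1 Introduction

Models for lending, hiring and admission are trained on people who applied, were accepted or stayed in the records. Entry into such a dataset may depend on the sensitive attributes, so selection bias is a basic difficulty for causal notions of fairness [6]. Unmeasured common causes and feedback are further difficulties.

Counterfactual fairness [8] can be achieved by predicting from non-descendants of the sensitive attributes. When several causal graphs are compatible with what is known, a feature is

- a *definite descendant* if it is a descendant in all of them,
- a *definite non-descendant* if it is a descendant in none of them,
- a *possible descendant* otherwise.

Zuo et al. [20, Theorem 4.5] characterized definite descendants in a maximally oriented partially directed acyclic graph (MPDAG), which represents the Markov equivalent DAGs that contain some known edges. They proved that $t$ is a definite descendant of $s$ exactly when the critical set of $s$ with respect to $t$ contains a child of $s$ or two non-adjacent vertices. They left selection bias and confounders to future work.

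Latent and selection variables are usually handled through the edge marks of maximal ancestral graphs (MAGs). Wang and Zhou [16] recently showed how to find all invariant marks when the background knowledge consists of tails. Under selection bias, however, marks do not answer our question. An edge $s\to t$ of a MAG only says that $s$ causes $t$ *or a selection variable*. Even a fully known MAG need not determine the descendants of $s$.

We therefore quantify over the underlying causal graphs. Our contributions are the following.

- We give a necessary and sufficient criterion for definite descendants of a set of variables under selection bias, confounding and feedback (Theorem 4.6). The knowledge may specify direct causes, root nodes, variables outside feedback loops, and variables that do or do not affect selection. It may also specify indirect effects of variables known not to affect selection.
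- We check the criterion in polynomial time (Proposition 4.8). The restriction on indirect effects is necessary for this unless P = NP (Proposition 4.9).
- We compute all three types of ancestral relation in polynomial time when the sensitive attributes are known not to affect selection (Proposition 5.1).
- We prove that without this information, recognizing definite non-descendants is coNP-hard, even under the root node assumption (Theorem 5.2).

Appendix D reviews earlier results and the ideas we take from them.

## 2 Background

### 2.1 Causal graphs, MAGs and PAGs

**Causal graphs.** A *causal graph* $\mathcal D$ is a finite directed graph without self-loops. Its vertices are observed ($V$), latent ($L$) or selection variables ($Z$). Selection variables have no children, and the data are conditioned on them. Directed cycles are allowed. We write $an(X,\mathcal D)$ for the ancestors of $X$, including $X$. A vertex *affects selection* if it lies in $an(Z,\mathcal D)$. Independence is read from $\mathcal D$ by $\sigma$-separation [7], which is d-separation when $\mathcal D$ is a DAG.

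**MAGs and PAGs.** The separations among $V$ given $Z$ are represented by a Markov equivalence class of MAGs [10, 11]. Its PAG $\mathcal P$ has the common adjacencies of the class. It shows a tail or an arrowhead where all members agree, and a circle elsewhere. We write $[\mathcal P]$ for the class and $\ast$ for an arbitrary mark. We call $w$ a *circle neighbour* of $v$ if the edge between them has a circle at $v$. Under faithfulness, the FCI algorithm recovers $\mathcal P$ from an independence oracle [10, 17].

### 2.2 Counterfactual fairness

A prediction $\hat Y$ is counterfactually fair if, given the observed attributes of an individual, its distribution is the same under all interventions on the sensitive attributes $A$.

**Lemma 2.1** [8, Lemma 1]. *In an acyclic structural causal model, every function of the non-descendants of $A$ is counterfactually fair.*

## 3 Problem formulation

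We are given a PAG $\mathcal P$ over $V$ and a set $\mathcal K$ of statements about observed variables, of the following forms.

- **(K1)** $x\to y$ is an edge of the causal graph. We call it a *known edge*.
- **(K2)** $x$ is an ancestor of at least one member of a given set $Y\subseteq V\setminus\{x\}$.
- **(K3)** $x$ affects selection, or $x$ does not affect selection.
- **(K4)** $x$ is a *root*: it has no observed or latent parent.
- **(K5)** $x$ is *loop-free*: it lies on no directed cycle.

Let $\mathbb D(\mathcal P,\mathcal K)$ be the set of causal graphs that have PAG $\mathcal P$ and satisfy $\mathcal K$. They may have any number of latent and selection variables.

Let $H$ be the set of vertices that carry an arrowhead in $\mathcal P$. Let $F$ consist of $H$ and the vertices declared not to affect selection.

**Assumption 3.1.** $\mathbb D(\mathcal P,\mathcal K)$ is non-empty, and in every statement (K2) the cause $x$ belongs to $F$.

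The causes in known edges are unrestricted.

For disjoint $S,T\subseteq V$, we call $T$ a *definite descendant* of $S$ if every graph in $\mathbb D(\mathcal P,\mathcal K)$ has a directed path from some vertex of $S$ to some vertex of $T$. We call it a *definite non-descendant* if no graph in the class has such a path. There are two tasks:

- characterize definite descendants (Section 4);
- find the features that are safe to use in every compatible graph (Section 5).

## 4 Identifiability of ancestral relations in PAGs

### 4.1 Graphical criterion

A path $\langle v_0,\dots,v_k\rangle$ of $\mathcal P$ is *forward* if no edge $v_iv_{i+1}$ has an arrowhead at $v_i$. The next definition adapts that of Fang and He [3].

**Definition 4.1 (Critical set).** $C(x,Y)$ is the set of second vertices of chordless forward paths from $x$ to a member of $Y$.

We now describe the groups of variables that can come last in the causal order of a set $W$ without affecting selection. A group with several members stands for a feedback loop.

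**Definition 4.2 (Removable set).** A non-empty set $B\subseteq W\subseteq V$ is *removable from $W$* if every $v\in B$ satisfies the following.

- **(R1)** $v\circ\!\!-\!\!\circ v'$ for every other $v'\in B$.
- **(R2)** No edge between $v$ and $W$ has a tail at $v$. The circle neighbours of $v$ in $W$ are pairwise adjacent.
- **(R3)** $v$ is not declared to affect selection. If $v$ is declared a root, it has no neighbour in $W$.
- **(R4)** No known edge leads from $v$ into $W\setminus B$. For each statement (K2) with cause $v$ and set $Y$, we have $C(v,Y)\not\subseteq W\setminus B$. If $v$ is declared loop-free, then $B=\{v\}$.

Call $W$ *$X$-stable* if every set removable from $W$ meets $X$.

**Lemma 4.3.** *Let $X\subseteq V$. Start from $W=V$ and delete removable sets disjoint from $X$ for as long as possible. The final set is $X$-stable and contains every $X$-stable set.*

The final set is thus independent of the choices made. We denote it by $\operatorname{hull}(X)$. It contains $X$, and the next lemma gives its causal meaning.

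**Lemma 4.4.** *If $\mathcal D\in\mathbb D(\mathcal P,\mathcal K)$, then $F\cap an(Z,\mathcal D)=\emptyset$, and $\operatorname{hull}(X)\subseteq an(X\cup Z,\mathcal D)$ for every $X\subseteq V$.*

Conversely, a sequence of deletions yields a causal graph in which the surviving vertices have no observed children beyond the known ones.

**Lemma 4.5.** *Suppose that the causes in statements (K2) lie in $F$, and that some causal graph with PAG $\mathcal P$ satisfies all statements of $\mathcal K$ of the other forms. Delete $B_1,\dots,B_k$ from $V$ in this order, each being removable from the current set. If the remaining set $U$ is disjoint from $F$, then there is $\mathcal D\in\mathbb D(\mathcal P,\mathcal K)$ in which*

1. *latent vertices have no parents;*
2. *every edge from $U$ to an observed vertex is a known edge;*
3. *every edge that starts in $B_i$ ends in $B_1\cup\dots\cup B_i$.*

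The three lemmas are proved in Appendices B.1–B.3. Together they give the criterion.

**Theorem 4.6.** *Let Assumption 3.1 hold, and let $S,T\subseteq V$ be disjoint. Let $R$ consist of $S$ and all vertices reachable from $S$ along known edges. Then $T$ is a definite descendant of $S$ if and only if*

$$R\cap T\neq\emptyset\qquad\text{or}\qquad \operatorname{hull}\big(R\cap\operatorname{hull}(T)\big)\cap F\neq\emptyset .$$

The proof is in Appendix B.4. The two hulls have different roles. Each vertex of the inner hull causes $T$ or affects selection. If $S$ does not cause $T$, all of $R\cap\operatorname{hull}(T)$ must therefore affect selection. The outer hull tests whether they can do so simultaneously. Appendix C gives examples.

The next corollary, proved in Appendix B.5, shows that the theorem contains the setting of [20].

**Corollary 4.7.**

1. *Under Assumption 3.1, suppose every vertex is declared not to affect selection. Then $T$ is a definite descendant of $S$ if and only if $S\cap\operatorname{hull}(T)\ne\emptyset$.*
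2. *Let $\mathcal G$ be an MPDAG and $\mathcal P$ the PAG of its DAGs. Let $\mathcal K$ list the directed edges of $\mathcal G$ and state that no vertex affects selection. Then $\mathbb D(\mathcal P,\mathcal K)$ and $\mathcal G$ have the same definite descendant relations.*

### 4.2 Algorithms

**Algorithm 1: Finding $\operatorname{hull}(X)$.**

1. Compute the critical sets of the statements (K2). Set $W=V$.
2. Let $N$ be the set of vertices in $W\setminus X$ that satisfy (R2) and (R3).
3. If some $v\in N$ satisfies (R4) with $B=\{v\}$, delete $v$ from $W$ and go to step 2.
4. For each connected component of the $\circ\!\!-\!\!\circ$ edges on $N$, let $B$ be its vertices not declared loop-free. While some vertex of $B$ violates (R4), drop it from $B$. If a non-empty $B$ remains, delete it from $W$ and go to step 2.
5. Return $W$.

**Proposition 4.8.** *Algorithm 1 computes $\operatorname{hull}(X)$ in polynomial time, so the criterion of Theorem 4.6 can be checked in polynomial time. If there are no statements (K2) and the known edges are acyclic, time $\mathcal O(|V|^2+\Delta|E|)$ suffices. Here $E$ is the edge set of $\mathcal P$ and $\Delta$ its maximum degree.*

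The restriction on (K2) cannot be dropped.

**Proposition 4.9.** *If one statement (K2) may have its cause outside $F$, then recognizing definite descendants is coNP-hard. This holds for consistent knowledge, with $|S|=|T|=1$ and all vertices declared loop-free.*

The proofs are in Appendices B.6 and B.8.

## 5 Counterfactual fairness in PAGs

### 5.1 General case

Zuo et al. propose two feature sets. `FairRelax` discards the definite descendants of $A$, and `Fair` keeps only the definite non-descendants. Theorem 4.6 determines the first set for every $A$. The second set gives fair predictions in every compatible acyclic model by Lemma 2.1. It can be found in polynomial time when $A\subseteq F$.

**Proposition 5.1.** *Let Assumption 3.1 hold, and let $A\subseteq F$ and $t\in V\setminus A$. For $a\in A$, let $\operatorname{hull}_a$ be the hull after adding "$a$ is an ancestor of $t$" to $\mathcal K$. Then $t$ is a definite non-descendant of $A$ if and only if $\operatorname{hull}_a(\emptyset)\cap F\ne\emptyset$ for every $a\in A$.*

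The proof is in Appendix B.7.

### 5.2 Under root node assumption

Without selection bias, the descendants of a root are fully identified. This holds in MPDAGs [20, Proposition 5.2] and under latent confounding [9]. With selection bias, the safe features cannot even be found efficiently unless P = NP.

**Theorem 5.2.** *Deciding whether $t$ is a definite non-descendant of a single attribute $a$ is coNP-hard. This holds for consistent knowledge that consists of known edges, the statement that $a$ is a root, and the statements that all vertices are loop-free. It remains true if latent variables are forbidden.*

The proof is in Appendix B.8. In an MPDAG, definite non-descendants are the simpler half of the classification, since a path search finds them. Under selection bias they are the hard half.

## 6 Conclusion and discussion

We have characterized definite descendants without assuming causal sufficiency, unbiased sampling or acyclicity. When the criterion fails, the proof constructs a compatible causal graph in which the feature is not a descendant.

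The results take the PAG as given and do not address estimation error. They also allow any number of selection variables, and a bound on that number may make more relations definite. Finally, we do not admit statements "$x$ does not cause $y$". One such statement makes the problem coNP-hard even without selection bias [16, Corollary 1].

## Appendix A. Preliminaries

**Ancestral graphs.** A simple graph with edges $\to$, $\leftrightarrow$ and $-$ is *ancestral* if $x\ast\!\!\to y$ implies that $y$ is not an ancestor of $x$, and endpoints of undirected edges carry no arrowheads.

A *collider path* is a path whose interior vertices are all colliders. A single edge counts as one. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if each interior vertex is an ancestor of an endpoint. A MAG is an ancestral graph with no inducing path between non-adjacent vertices.

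A path $\langle q_0,\dots,q_r,w\rangle$ with $r\ge2$ is *discriminating for $q_r$* if $q_0$ and $w$ are non-adjacent, and $q_1,\dots,q_{r-1}$ are colliders on it and parents of $w$.

**The MAG of a DAG.** In an acyclic causal graph, a path between observed vertices $a,b$ is *inducing* if every non-latent interior vertex is a collider and every collider is in $an(\{a,b\}\cup Z)$. The MAG joins $a$ and $b$ exactly when such a path exists. The mark at $a$ is a tail exactly when $a\in an(\{b\}\cup Z)$. The m-separations of this MAG are the d-separations among $V$ given $Z$ [11].

**Acyclification.** Choose a linear order on each strongly connected component of $\mathcal D$. Within a component, draw an edge from each vertex to every later one. Draw an edge from each outside parent of a component to every vertex of that component. The resulting DAG $\mathcal D'$ is an *acyclification* of $\mathcal D$.

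### A.1 Existing results

**Theorem A.1** [7; 10, Proposition 2]. *The $\sigma$-separations of $\mathcal D$ are the d-separations of each acyclification.*

Thus $\mathcal D$ has PAG $\mathcal P$ if and only if the MAG of one, equivalently every, acyclification lies in $[\mathcal P]$.

**Theorem A.2** [14]. *Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and whenever a path is discriminating for $q$ in both, $q$ is a collider on it in both or in neither.*

**Lemma A.3** [17, Lemma A.1]. *If $a\ast\!\!\to b\circ\!\!-\!\!\ast c$ in $\mathcal P$, then $a\ast\!\!\to c$ in $\mathcal P$.*

**Theorem A.4** [17, Lemma 4.1 and Theorem 2]. *The subgraph of $\circ\!\!-\!\!\circ$ edges of $\mathcal P$ has an acyclic orientation without unshielded colliders. Taking any such orientation, and turning every $\circ\!\!\to$ and $-\!\!\circ$ edge into $\to$, gives a member of $[\mathcal P]$.*

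### A.2 Elementary consequences

**(E1)** In an ancestral graph, if $v$ carries an arrowhead, every edge with a tail at $v$ is directed. Hence, if $a\ast\!\!\to b\to c$ and $a,c$ are adjacent, then $a\ast\!\!\to c$.

**(E2)** By Theorem A.2, an unshielded collider of any member of $[\mathcal P]$ appears in $\mathcal P$. Consider a forward path whose consecutive triples are unshielded. If its first edge is $v_0\to v_1$ in some member, then (E1) makes the whole path directed in that member.

**(E3)** Every ancestral relation of $\mathcal D'$ holds in $\mathcal D$. If $v$ is first in its component, it has the same descendants in both graphs and keeps its children. If $v$ is last, then all other vertices and all outside parents of its component are parents of $v$ in $\mathcal D'$.

**(E4)** A root $v$ carries only tails in the MAG of any acyclification. Indeed, an inducing path from $v$ to $w$ is directed out of $v$ until it reaches $w$ or a collider. Such a collider is not an ancestor of $v$, so it is an ancestor of $w$ or $Z$.

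## Appendix B. Detailed proofs

### B.1 Proof of Lemma 4.3

Suppose $B$ is removable from $W$ and meets $W_0\subseteq W$. Then $B\cap W_0$ is removable from $W_0$: conditions (R1)–(R3) are inherited, and (R4) holds because $W_0\setminus B\subseteq W\setminus B$.

A removable set disjoint from $X$ therefore misses every $X$-stable subset of $W$. So every $X$-stable set survives all deletions. The final set is $X$-stable by the stopping rule. ∎

### B.2 Proof of Lemma 4.4

Let $v\in H$ and take an acyclification with $v$ first in its component. Its MAG has an arrowhead at $v$, so $v\notin an(Z,\mathcal D)$ by (E3). The other vertices of $F$ are covered by $\mathcal K$.

Let $W=\operatorname{hull}(X)$ and suppose $W\not\subseteq an(X\cup Z,\mathcal D)$. Consider the strongly connected components that meet $W$ and lie outside $an(X\cup Z,\mathcal D)$. Choose one from which no other is reachable, and let $B$ be its intersection with $W$. Then $B$ avoids $X$, does not affect selection, and has no descendant in $W\setminus B$. We show that $B$ is removable, contrary to the stability of $W$. Fix $v\in B$.

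*(R1).* Let $v'\in B\setminus\{v\}$. An acyclification with $v$ before $v'$ gives $v\to v'$ in its MAG, and the opposite order gives $v'\to v$. So both marks are circles.

*(R2).* Put $v$ last in its component. By (E3), $v$ is then an ancestor of neither $Z$ nor $W\setminus\{v\}$. All edges of the MAG between $v$ and $W$ thus have arrowheads at $v$. This excludes tails in $\mathcal P$. By (E2), it also excludes two non-adjacent circle neighbours in $W$.

*(R3).* The vertex $v$ does not affect selection. If it is a root, the arrowheads just found and (E4) show that it has no neighbour in $W$.

*(R4).* The conditions on known edges and loop-free vertices follow from the choice of $B$. Suppose $v$ is an ancestor of $y\in Y$, and put $v$ first in its component. The acyclification has a directed path from $v$ to $y$, and no vertex on it affects selection. Its observed vertices therefore form a directed path in the MAG.

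A shortest directed path from $v$ to $y$ in the MAG is chordless, since a chord would point forward. It is also forward in $\mathcal P$. Its second vertex lies in $C(v,Y)$ and is a descendant of $v$ in $\mathcal D$, so it is not in $W\setminus B$. ∎

### B.3 Proof of Lemma 4.5

We first build a MAG and then a causal graph that induces it.

#### B.3.1 Technical lemmas

A *certificate for $q_r$* is a collider path $\langle q_0,\dots,q_r,w\rangle$ with $r\ge1$, such that $q_0,w$ are non-adjacent and $q_i\to w$ for $1\le i<r$. It is thus an unshielded collider, or a discriminating path on which $q_r$ is a collider. The following fact is known [15, 18], and we include its proof.

**Lemma B.1.** *Let $p_i$ be an interior vertex of a minimal collider path $\langle p_0,\dots,p_k\rangle$ in an ancestral graph. Then some subpath, read in one of its two directions, is a certificate for $p_i$.*

*Proof.* This is clear if $p_{i-1},p_{i+1}$ are non-adjacent. Otherwise, by minimality, their edge has a tail at an interior vertex of the path. By symmetry and (E1), assume $i\geq2$ and $p_{i-1}\to p_{i+1}$. Take the least $j\ge1$ such that $p_j,\dots,p_{i-1}$ are all parents of $p_{i+1}$.

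Suppose $p_{j-1}$ is adjacent to $p_{i+1}$. Then $p_{j-1}\ast\!\!\to p_{i+1}$ by (E1). By the choice of $j$, either $j=1$ or this edge is bidirected. In both cases, deleting $p_j,\dots,p_i$ leaves a collider path, a contradiction. So $\langle p_{j-1},\dots,p_{i+1}\rangle$ is a certificate. ∎

**Lemma B.2.** *Delete vertices from $V$ one at a time, each satisfying (R2) in the current set. Suppose the remainder $U$ avoids $H$. Write $x\prec y$ if $x$ is still present after $y$ is deleted. Replace a circle at $y$ on an edge $xy$ of $\mathcal P$ by an arrowhead if $x\prec y$, and by a tail otherwise. The resulting graph $\mathcal M$ belongs to $[\mathcal P]$.*

*Proof.* By (R2), for every edge $xy$,

$$\mathcal M\text{ has an arrowhead at }y\iff \mathcal P\text{ has an arrowhead at }y,\ \text{ or }\ x\prec y. \tag{1}$$

So $U$ carries no arrowheads, the undirected edges are those inside $U$, and $x\to y$ implies $x\prec y$.

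**Step 1: a comparison graph.** By Lemma A.3, circle neighbours of vertices in $H$ lie in $H$. Each connected component of the $\circ\!\!-\!\!\circ$ subgraph thus lies inside $H$ or outside it. Orient those inside $H$ along $\prec$.

This creates no unshielded collider in that subgraph. If $a\to v\leftarrow b$ arises, then $a,b$ are adjacent by (R2). An arrowhead on the edge $ab$ in $\mathcal P$ would, by Lemma A.3, give an arrowhead at $v$ on $av$ or $bv$. A tail on $ab$ would force an arrowhead at its other end by (E1). Hence $a\circ\!\!-\!\!\circ b$.

Complete this orientation to some $\mathcal M_0\in[\mathcal P]$ by Theorem A.4. All bidirected edges of $\mathcal M_0$ are already in $\mathcal P$. Furthermore,

$$x\in H\text{ and }x\to y\text{ in }\mathcal M\ \Longrightarrow\ y\in H\text{ and }x\to y\text{ in }\mathcal M_0. \tag{2}$$

Indeed, by (E1) the edge in $\mathcal P$ is $x\to y$, $x\circ\!\!\to y$ or $x\circ\!\!-\!\!\circ y$, and $x\prec y$.

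**Step 2: $\mathcal M$ is ancestral.** Suppose $\mathcal M$ has a directed path from $x$ to $y$ and an edge $y\ast\!\!\to x$. Then $x\prec y$, so this arrowhead is in $\mathcal P$ by (1). By (2), the directed path is in $\mathcal M_0$. This contradicts the ancestrality of $\mathcal M_0$.

**Step 3: for every certificate $\langle q_0,\dots,q_r,w\rangle$ in $\mathcal M$, the collider $q_{r-1}\ast\!\!\to q_r\leftarrow\!\!\ast\, w$ is in $\mathcal P$.**

The arrowhead on $q_rw$ implies the one on $q_{r-1}q_r$. Otherwise the latter mark is a circle, and Lemma A.3 gives $w\ast\!\!\to q_{r-1}$, contrary to the definition of a certificate.

So take a shortest certificate for which $\mathcal P$ has a circle at $q_r$ on $q_rw$. Then $w\prec q_r$. If $r=1$, Lemma A.3 shows that $q_0$ is also a circle neighbour of $q_1$. Then $q_0\prec q_1$, which contradicts (R2). Hence $r\ge2$.

Any subsequence that is a collider path from $q_0$ to $w$ ends with $q_r,w$, so it is again a certificate for $q_r$. Our certificate is therefore a minimal collider path.

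Fix $1\le i<r$. Lemma B.1 gives a subpath that is a certificate for $q_i$. We claim that $q_{i-1}\ast\!\!\to q_i\leftarrow\!\!\ast\, q_{i+1}$ in $\mathcal P$.

- If the subpath is proper, this follows from our choice of a shortest counterexample.
- Otherwise it is the whole path reversed, so $i=1$ and $q_r\to q_0$. Then $q_1\prec w\prec q_r\prec q_0$. By (1), the arrowhead at $q_1$ on $q_0q_1$ is in $\mathcal P$. The first paragraph of this step gives the other arrowhead.

We now show by induction on $i=1,\dots,r$ that every member of $[\mathcal P]$ contains $q_i\to w$. By the induction hypothesis, in every member $\langle q_0,\dots,q_i,w\rangle$ is an unshielded triple or a discriminating path for $q_i$. The mark at $q_i$ on $q_iw$ is not an arrowhead in $\mathcal P$, so $q_i$ is a non-collider in some member. By Theorem A.2 it is a non-collider in all members.

If a member has $q_{i-1}\ast\!\!\to q_i$, it has $q_i\to w$ by (E1). Otherwise $i=r$ and it has $q_r\to q_{r-1}\to w$, which also forces $q_r\to w$. This completes the induction. The case $i=r$ contradicts the circle at $q_r$.

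**Step 4: $\mathcal M$ is maximal.** A shortest inducing path between two given non-adjacent vertices is a minimal collider path. By Lemma B.1 and Step 3, all its colliders appear in $\mathcal P$. By (2), it is then inducing in $\mathcal M_0$, which is impossible.

**Step 5: $\mathcal M$ is equivalent to $\mathcal M_0$.** Their unshielded colliders agree by (E2) and Step 3. Let $\langle q_0,\dots,q_r,w\rangle$ be discriminating in both.

If $q_r$ is a collider in $\mathcal M$, it is one in $\mathcal M_0$ by Step 3. If it is a collider in $\mathcal M_0$, then ancestrality and $q_{r-1}\to w$ give $q_{r-1}\leftrightarrow q_r\leftrightarrow w$. These edges are in $\mathcal P$, hence in $\mathcal M$. Theorem A.2 finishes the proof. ∎

#### B.3.2 Proof of Lemma 4.5

Call the sets $B_i$ *blocks*. Delete each block one vertex at a time, in any order. Condition (R2) persists, so Lemma B.2 gives $\prec$ and $\mathcal M\in[\mathcal P]$. By (R1), the edges inside blocks are directed in $\mathcal M$. Changing the orders inside blocks changes only these directions.

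Let $\mathcal D^*$ be a causal graph with PAG $\mathcal P$ that satisfies the statements other than (K2).

**Step 1: vertices of a block have the same incoming edges.** Let $v,v'$ lie in one block and $w$ outside it. We claim that if $w\ast\!\!\to v$ in $\mathcal M$, then $w\ast\!\!\to v'$ in $\mathcal M$, with the same mark at $w$.

If the arrowhead at $v$ is in $\mathcal P$, Lemma A.3 gives $w\ast\!\!\to v'$. Otherwise $w$ is a circle neighbour of $v$ and $w\prec v,v'$. Then (R2) and (1) give $w\ast\!\!\to v'$.

Now suppose $v\ast\!\!\to w$ in $\mathcal P$. A circle at $w$ on $wv'$ would give $v\ast\!\!\to v'$ in $\mathcal P$ by Lemma A.3. A tail there would give the same by (E1). Both contradict (R1), so $v'\ast\!\!\to w$ in $\mathcal P$. The converse is symmetric. Since $v\prec w$ exactly when $v'\prec w$, the claim follows from (1).

**Step 2: known edges.** Let $x\to y$ be known. Take an acyclification of $\mathcal D^*$ with $x$ first in its component. It shows that $x,y$ are adjacent in $\mathcal P$, with no arrowhead at $x$ on their edge. By (R4) and (1), either $x,y$ lie in one block or this edge has a tail at $x$ in $\mathcal M$. In particular, $y\in U$ implies $x\in U$.

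**Step 3: construction.** Let $\mathcal D$ have the following edges. Each $\ell$ is a new latent vertex and each $z$ a new selection vertex.

| For each | add |
|---|---|
| $x\to y$ in $\mathcal M$ with $x\notin U$ | $x\to y$ |
| pair $x\neq y$ in one block | $x\to y$ and $y\to x$ |
| known edge $x\to y$ with $x\in U$ | $x\to y$ |
| $x\leftrightarrow y$ in $\mathcal M$ | $x\leftarrow\ell\to y$ |
| $x\in U$ | $x\to z$ |
| $x-y$ in $\mathcal M$ | $x\to z\leftarrow y$ |
| $x\to y$ in $\mathcal M$ with $x\in U$ | $x\to z\leftarrow\ell\to y$ |

Properties 1–3 of the lemma hold. The observed vertices that affect selection are exactly those of $U$. The strongly connected components on $V$ are the blocks and the components formed by known edges inside $U$.

Let $\mathcal D'$ be an acyclification that orders each block by $\prec$. Steps 1 and 2 give three properties of $\mathcal D'$.

- **(a)** An edge $x\to y$ between observed vertices with $y\notin U$ is an edge of $\mathcal M$. Every directed edge of $\mathcal M$ that starts outside $U$ is in $\mathcal D'$.
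- **(b)** If $x\leftarrow\ell\to y$ with $x,y$ observed, then $x,y$ lie in one block or $x\leftrightarrow y$ in $\mathcal M$.
- **(c)** If $x\to z\leftarrow\ell\to y$, then $x\to y$ in $\mathcal M$.

We need one more.

- **(d)** The parents of any $y\in U$ lie in $U$. In $\mathcal P$ they are adjacent to $y$ and to each other.

To prove (d), let $Q\subseteq U$ be the component of $y$ in $\mathcal D$. A parent of $y$ in $\mathcal D'$ lies in $Q$ or has a known edge into $Q$, so it lies in $U$. The set $Q$ lies within one component of $\mathcal D^*$. Take an acyclification of $\mathcal D^*$ with $y$ last in that component. By (E3), all these vertices are parents of $y$ there, so they are adjacent to $y$.

If two of them, $a$ and $b$, were non-adjacent, then $a\to y\leftarrow b$ would not be inducing. So $y\notin an(\{a,b\}\cup Z)$ in that acyclification, and $y$ is an unshielded collider in its MAG. By (E2), $y\in H$, contrary to $U\cap F=\emptyset$.

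**Step 4: the MAG of $\mathcal D'$ is $\mathcal M$.** In $\mathcal D'$, the observed ancestors of $Z$ are exactly $U$. By (a), a vertex outside $U$ has the same observed descendants in $\mathcal D'$ and $\mathcal M$. Each edge of $\mathcal M$ has an inducing path in $\mathcal D'$ by construction. It therefore appears, with the same marks, in the MAG of $\mathcal D'$.

Conversely, let $\pi$ be a shortest inducing path between observed vertices $a,b$ in $\mathcal D'$. We show that $a,b$ are adjacent in $\mathcal M$. We may assume that they do not lie in one block.

Every observed interior vertex of $\pi$ is a collider. Suppose one of them lies in $U$. By (d), its two neighbours on $\pi$ are observed. They are not colliders, so they are $a$ and $b$, which are adjacent by (d). We may thus assume that all observed interior vertices lie outside $U$. They are then ancestors of $a$ or $b$ in $\mathcal M$.

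Suppose two consecutive observed vertices of $\pi$ lie in one block. Extend them to a maximal run of consecutive observed vertices in that block. Some end $v$ of the run is interior to $\pi$. Let $v'$ be the other end. The neighbour $u$ of $v$ on the side away from the run is a parent of $v$ outside the block. So $u\to v'$ is in $\mathcal D'$, and using this edge gives a shorter inducing path, a contradiction.

Hence no two consecutive observed vertices share a block. The piece of $\pi$ between two such vertices is an edge, or has one of the forms $\leftarrow\ell\to$, $\ \to z\leftarrow$, $\ \to z\leftarrow\ell\to$, up to reversal. By the table and (a)–(d), the observed vertices of $\pi$ form a collider path in $\mathcal M$. This path is inducing, so $a,b$ are adjacent by maximality.

By Theorem A.1, $\mathcal D$ has PAG $\mathcal P$.

**Step 5: $\mathcal D$ satisfies $\mathcal K$.**

*(K1).* This follows from Step 2 and the first three rows of the table.

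*(K2).* The cause $x$ lies in $F$, so it lies in a block. By (R4), some $c\in C(x,Y)$ lies in the same block or an earlier one. Order the blocks internally so that $x\prec c$. This does not change $\mathcal D$, and (1) gives $x\to c$ in $\mathcal M$. By (E2), the chordless forward path from $x$ through $c$ to $Y$ is directed in $\mathcal M$. It avoids $U$, so it is a path of $\mathcal D$.

*(K3).* Vertices declared to affect selection lie in $U$ by (R3). Those declared not to affect it lie in $F$, hence outside $U$.

*(K4).* No known edge enters a declared root $v$, because $\mathcal D^*$ exists. This settles the case $v\in U$. Otherwise, by (R3), its block is $\{v\}$ and no neighbour $w$ has $w\prec v$. Also $v\notin H$, by (E4) applied to $\mathcal D^*$. By (1), $v$ carries no arrowhead in $\mathcal M$, so it has no parent in $\mathcal D$.

*(K5).* A vertex declared loop-free lies in no block of size greater than one, by (R4). It lies on no cycle of known edges, because $\mathcal D^*$ exists. ∎

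### B.4 Proof of Theorem 4.6

Put $W=\operatorname{hull}(T)$ and $X=R\cap W$.

*Sufficiency.* Suppose some $\mathcal D\in\mathbb D(\mathcal P,\mathcal K)$ has no directed path from $S$ to $T$. Every vertex of $R$ is a descendant of $S$, so $R\cap an(T,\mathcal D)=\emptyset$. In particular $R\cap T=\emptyset$.

Lemma 4.4 applied to $T$ now gives $X\subseteq an(Z,\mathcal D)$. Applied to $X$, it gives $\operatorname{hull}(X)\subseteq an(Z,\mathcal D)$, which avoids $F$. So both conditions fail.

*Necessity.* Suppose both conditions fail. Delete removable sets disjoint from $T$ until $W$ remains. Then delete removable sets disjoint from $X$ for as long as possible. The remainder $U$ contains $X$ and is $X$-stable. By Lemma 4.3, $U\subseteq\operatorname{hull}(X)$, so $U$ avoids $F$. Let $\mathcal D$ be the graph given by Lemma 4.5.

Suppose $\mathcal D$ has a directed path from $S$ to $T$. Latent vertices have no parents and selection vertices have no children, so all its vertices are observed. By property 3, a directed path that is once in $V\setminus W$ stays there. Since $T\subseteq W$, the path lies in $W$.

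Let $x$ be its last vertex in $R$. This is not its endpoint, because $R\cap T=\emptyset$. We have $x\in X\subseteq U$, so the next edge is known by property 2. The next vertex is then in $R$, a contradiction. ∎

### B.5 Proof of Corollary 4.7

*Part 1.* Here $F=V$, and $\operatorname{hull}(\emptyset)=\emptyset$ by Lemma 4.4. The criterion thus reads $R\cap\operatorname{hull}(T)\ne\emptyset$. By (R4), a vertex with a known edge into $\operatorname{hull}(T)$ is never deleted. So $R$ meets this hull exactly when $S$ does.

*Part 2.* Every DAG represented by $\mathcal G$ lies in $\mathbb D(\mathcal P,\mathcal K)$. It suffices to show that the counterexample in Appendix B.4 can be chosen among these DAGs.

The known edges are acyclic, so every removable set has a vertex with no known child in that set. This vertex is removable on its own. We may thus take all blocks to be singletons, and $U=\emptyset$.

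If $x\ast\!\!\to y$ in $\mathcal P$, then $x\to y$ is in $\mathcal G$, so $x\prec y$ by (R4). By (1), all edges of $\mathcal M$ are directed. Hence $\mathcal D=\mathcal M$ is a DAG on $V$. It lies in the right Markov equivalence class and contains the directed edges of $\mathcal G$. ∎

### B.6 Proof of Proposition 4.8

**Critical sets.** We first show that no forward path $\langle v_0,\dots,v_k\rangle$ has $v_k\ast\!\!\to v_0$ in $\mathcal P$. Take a shortest counterexample, so $k\geq2$.

A circle at $v_0$ on $v_0v_1$ would give $v_k\ast\!\!\to v_1$ by Lemma A.3, and hence a shorter counterexample. So $v_0\to v_1$ by (E1). If $k=2$, then (E1) gives $v_2\ast\!\!\to v_1$, a contradiction. If $k\geq3$, minimality excludes every chord other than $v_0v_k$. By (E2), the path is then directed in every member of $[\mathcal P]$, contrary to ancestrality.

It follows that a shortest forward path between two vertices, within any vertex set, is chordless. If $y$ is adjacent to $x$, then $C(x,\{y\})$ is $\{y\}$ or empty, according to the mark at $x$. Otherwise $c\in C(x,\{y\})$ exactly when $\langle x,c\rangle$ is forward and some forward path from $c$ to $y$ avoids $x$ and its other neighbours. Graph search decides this, and $C(x,Y)$ is the union over $y\in Y$.

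**Removable sets.** Let $a\circ\!\!-\!\!\circ v\circ\!\!-\!\!\circ b$ be distinct vertices of $N$. By (R2), $a,b$ are adjacent and their edge has no tail. By Lemma A.3, it has no arrowhead. The components in step 4 therefore satisfy (R1), and every set the algorithm deletes is removable.

Conversely, let $B_0$ be removable and disjoint from $X$. If $|B_0|=1$, step 3 makes a deletion. Otherwise $B_0$ lies in one of the initial sets $B$ of step 4. While $B_0\subseteq B$, no vertex of $B_0$ violates (R4), so that set stays non-empty. The algorithm thus stops only at an $X$-stable set. It makes at most $|V|$ deletions, each in polynomial time.

**The sharper bound.** As in Appendix B.5, singleton deletions suffice. Build the adjacency matrix. For each $v$, count its remaining neighbours, edges with a tail at $v$, known children, and non-adjacent pairs of circle neighbours. Initialization costs $\mathcal O(\deg(v)^2)$, and each deletion of a neighbour costs $\mathcal O(\deg(v))$. Finally, $\sum_v\deg(v)^2\le2\Delta|E|$. ∎

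### B.7 Proof of Proposition 5.1

Fix $a\in A$. If $a$ is an ancestor of $t$ in some graph of the class, Lemma 4.4 for the enlarged knowledge gives $\operatorname{hull}_a(\emptyset)\cap F=\emptyset$.

Conversely, suppose this intersection is empty. Since $a\in F$, Lemma 4.5 applies to the enlarged knowledge with $U=\operatorname{hull}_a(\emptyset)$. It gives a graph of the class in which $a$ is an ancestor of $t$. ∎

### B.8 Proofs of Theorem 5.2 and Proposition 4.9

Let $G$ be an undirected graph. Call a set of arcs along edges of $G$ *admissible* if it is acyclic and any two vertices with arcs into the same vertex are adjacent in $G$.

**Lemma B.3.** *Suppose every vertex of $G$ lies on a chordless 4-cycle. Then $G$ is a PAG, and the following hold.*

1. *Every admissible set is the set of observed edges of an acyclic causal graph with PAG $G$ and no latent variables.*
2. *Let $\mathcal D$ have PAG $G$ and no observed vertex on a cycle. Then some admissible set contains the observed edges of $\mathcal D$ and has the same reachability relation on $V$.*

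*Proof.* The graph $G$ is a MAG without colliders. In an equivalent MAG, an arrowhead on a chordless 4-cycle would propagate to a directed cycle by (E1). So every vertex is incident to an undirected edge, and there are no arrowheads. Thus $G$ is alone in its class.

For part 1, add $x\to z_{xy}\leftarrow y$ for every edge $xy$ of $G$. All observed vertices then affect selection, so all marks are tails. An inducing path with an observed interior vertex must be $a\to v\leftarrow b$, and then $a,b$ are adjacent by admissibility. Hence the MAG is $G$.

For part 2, by (E3) we may replace $\mathcal D$ by an acyclification. Draw an arc $x\to y$ whenever a directed path from $x$ to $y$ has only latent interior vertices. Such a path is inducing, so the arc lies along an edge of $G$. The arcs are acyclic, include the observed edges, and preserve reachability.

Given arcs $a\to v\leftarrow b$, follow the path from $a$ until it first meets the path from $b$. This yields a path between $a$ and $b$ with a single collider, whose other interior vertices are latent. The collider is an ancestor of $v$. Since $v$ is incident to an undirected edge, it affects selection. The path is therefore inducing, so $a,b$ are adjacent. ∎

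**The reduction.** Take a 3-CNF formula with $n$ variables and $m\geq1$ clauses, and put $r=n+m$. Build $G$ as follows.

1. Create junctions $j_0,\dots,j_r$. Stage $i$ consists of *option* vertices, each adjacent to $j_{i-1}$ and $j_i$. For $i\le n$, there is one option for each of the two literals of variable $i$. Stage $n+h$ has one option for each literal of clause $h$.
2. For each clause option $y$, let $\bar y$ be the variable option with the opposite literal. Add a vertex $p_y$ adjacent to $y$ and $\bar y$. Declare $y\to p_y$ and $p_y\to\bar y$ known.
3. For each option $x$ of a stage $i\le n$, make $j_{i-1}$ and all known parents of $x$ pairwise adjacent.
4. Attach to every vertex a 4-cycle through three new vertices.

Declare all vertices loop-free and $j_0$ a root. The known edges form an admissible set, so the knowledge is consistent by Lemma B.3.

*Suppose the formula is satisfiable.* Fix a satisfying assignment and choose an option with a true literal in each stage. Add to the known edges the directed path from $j_0$ to $j_r$ through these options. Only variable options can have several parents, and those parents are adjacent by item 3.

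A directed cycle would contain some $y\to p_y\to\bar y$, with an arc into $y$ and an arc out of $\bar y$. Both options would then be chosen, although their literals are opposite. So the set is admissible. It has no arc into $j_0$.

*Conversely, suppose an admissible set contains the known edges and a directed path from $j_0$ to $j_r$.* The path cannot enter an attached 4-cycle. No other neighbour of $p_y$ is adjacent to $y$, so the only arc into $p_y$ comes from $y$.

Call the clause options and $j_{n+1},\dots,j_r$ the *right side*. Call $j_0,\dots,j_{n-1}$, the variable options and all $p_y$ the *left side*. A directed path can pass from left to right only through $j_n$. A path from $j_0$ to $j_r$ through some $y\to p_y$ would make this passage twice. So the path avoids every $p_y$, and it chooses exactly one option in each stage.

If it chose both $y$ and $\bar y$, its segment from $\bar y$ to $y$ would form a cycle with $y\to p_y\to\bar y$. Hence the chosen variable options make all chosen clause literals true, and the formula is satisfiable.

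By Lemma B.3, $j_r$ is a definite non-descendant of $j_0$ exactly when the formula is unsatisfiable. This holds whether or not latent variables are allowed, which proves Theorem 5.2.

For Proposition 4.9, add before item 4 a vertex $b$ adjacent to $j_0$ and $j_r$. Add the statement "$j_0$ is an ancestor of $j_r$". The known edges together with $j_0\to b\to j_r$ are admissible, so the knowledge is consistent.

If the formula is satisfiable, the admissible set built from a satisfying assignment meets all statements and has no arc out of $b$. If it is unsatisfiable, the converse argument shows that every directed path from $j_0$ to $j_r$ passes through $b$. Thus $j_r$ is a definite descendant of $b$ exactly when the formula is unsatisfiable. ∎

## Appendix C. Illustration examples for Theorem 4.6

**Example 1: attributes must be treated jointly.** Let $\mathcal P$ be the PAG of the DAG with edges $s_1\leftarrow v\to s_2$ and $s_1\to t\leftarrow s_2$. It is

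$$s_1\circ\!\!-\!\!\circ v\circ\!\!-\!\!\circ s_2,\qquad s_1\to t\leftarrow s_2 .$$

Suppose we know only that $v$ does not affect selection. Then $F=\{v,t\}$ and $\operatorname{hull}(\{t\})=V$.

Since $\operatorname{hull}(\{s_i\})=\{s_i\}$, the vertex $t$ is a definite descendant of neither attribute, despite the directed edges of $\mathcal P$. But $\operatorname{hull}(\{s_1,s_2\})$ contains $v$, so $t$ is a definite descendant of the pair. Selection can account for either edge into $t$, but not for both.

**Example 2: one critical set is not enough.** Let $\mathcal P$ contain $a\circ\!\!-\!\!\circ s\circ\!\!-\!\!\circ b$, $\ c_1\circ\!\!-\!\!\circ c_2$ and $c_1\to t\leftarrow c_2$, with an edge $\circ\!\!\to$ from each of $a,s,b$ to each $c_i$. Let $a\to c_1$ and $b\to c_2$ be known, and declare that no vertex affects selection.

We can delete $t,c_2,b,s$ in turn, so $c_1$ is not a definite descendant of $s$. By symmetry, neither is $c_2$. Thus $C(s,\{t\})=\{c_1,c_2\}$ is complete and contains no definite child of $s$. Nevertheless $\operatorname{hull}(\{t\})=V$, so $t$ is a definite descendant of $s$. The condition of [20] is therefore no longer necessary in PAGs with known edges.

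## Appendix D. Additional related works on ancestral relations identifiability

**Without hidden variables.** The critical set criterion is due to Fang et al. [4] for CPDAGs and to Zuo et al. [20] for MPDAGs. Zheng et al. [19] give local versions. Building a DAG by repeatedly deleting a possible sink goes back to Dor and Tarsi [2]. Fang et al. [5] express ancestral knowledge through critical sets and check its consistency by such deletions. Conditions (R2) and (R4) adapt these ideas.

**With confounders or feedback.** Roumpelaki et al. [12] prove a sufficient condition, conjectured by Zhang, for definite ancestors in PAGs without selection bias. Mooij and Claassen [10] extend it to feedback, and we follow their use of acyclifications. Borboudakis and Tsamardinos [1] handle ancestral knowledge without selection bias by a search that can take exponential time. The works [15, 16] study the edge marks implied by knowledge of other marks.

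**With selection bias.** Spirtes, Meek and Richardson [13] point out that selection can account for an apparent causal relation, and they give sufficient conditions for a directed path. Our construction modifies the canonical DAG of Richardson and Spirtes [11], so that the vertices affecting selection keep only their known observed children. To our knowledge, no earlier work gives a necessary and sufficient criterion for definite descendants under selection bias with background knowledge, or the hardness results of Proposition 4.9 and Theorem 5.2.
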